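\documentclass[leqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Direct Proof of the Approximate Null-Controllability Criterion for a
Class of Piecewise Linear Markov Switch Systems\thanks{\textbf{AMS MSC:} 93B05,
93B25, 60J75. \textbf{Keywords:} Approximate null-controllability, controlled
Markov switch process, conditioned invariance.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the algebraic criterion of Goreac, Grosu and
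Rotenstein \cite{GGR} for approximate null-controllability of linear switch
systems with finitely many modes and multiplicative jumps. The proof works with
the state equation alone and uses no backward stochastic equation. Necessity
follows from one quadratic estimate. Sufficiency follows by taking one
difference quotient in the closure of the reachable set. The same argument
applies without the bound on the number of jumps assumed in \cite{GGR}. The
method is illustrated on the operon model of that paper.
\end{abstract}

\section{Introduction}

The purpose of this note is to give an elementary proof of the main theorem of
\cite{GGR}. That theorem concerns a state $X\in\R^N$ whose linear dynamics are
selected by a finite, uncontrolled Markov chain $\Gamma$. Each jump of $\Gamma$
also multiplies $X$ by a matrix, which may be singular. The question is whether
a control acting on the drift can make $X_T$ arbitrarily small in mean square.

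For Brownian noise, such questions were answered in terms of invariant subspaces
in \cite{BQT} and \cite{G08}; a recent treatment is \cite[Lemma 9]{LW}. For
switch systems, Goreac and Martinez \cite{GM} settled two cases, that of constant
coefficients and that of continuous trajectories. Mode-dependent drift and jump
matrices were treated in \cite[Theorem 6]{GGR}, for a chain stopped after $M$
jumps. Exact null-controllability and reachable targets were then studied by
Riccati methods in \cite{G17} and \cite{G18}. All these works use a backward
stochastic differential equation (BSDE). We know of no proof of
\cite[Theorem 6]{GGR} other than the original one, which reduces the dual BSDE
to ordinary differential equations by the method of \cite{CFJ}.

Our starting point is that the orthogonal complements of the spaces of
\cite{GGR} are generated by two rules (Lemma \ref{LemSat}). The directions of
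the control are available in every mode. If a direction is available, and
remains so after each possible jump, then its image under the drift is
available. The mean square distance from $X$ to the spaces so generated can
decay at most exponentially, whatever the control; this gives necessity. The
directions whose effect at time $T$ can be imitated by controls obey both rules;
this gives sufficiency.

The ideas behind these rules come from deterministic control. The second rule
is a version, for a family of spaces, of the conditioned invariance of Basile
and Marro \cite{BM}, and Lemma \ref{LemSat} is an instance of their duality
between conditioned and controlled invariance. The link between such spaces and
high-gain or impulsive inputs goes back to Willems \cite{W} and to Hautus and
Silverman \cite{HS}. Adding directions that do not change the closure of the
reachable set is in the spirit of the saturation technique of Jurdjevic and
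Kupka \cite{JK}. What makes these ideas work here is to define the directions at
arbitrary stopping times, which leads to the exact pathwise identity
(\ref{Key}).

Section \ref{SecMain} states the criterion (Theorem \ref{ThMain}) and its
version for an unstopped chain (Corollary \ref{CorInf}), and compares the two
proofs. It also specifies how the criterion must be read if some mode has jump
rate zero (Remark \ref{RemZero}). Section \ref{SecApp} contains an example. All
the proofs are in Section \ref{SecProofs}.

\section{The Control System and Main Results}\label{SecMain}

The setting is that of \cite{GGR}. Let $E$ be a set of $p<\infty$ modes, let
$\lambda:E\to[0,\infty)$, and let $Q$ be a transition matrix on $E$ with zero
diagonal. The right-continuous chain $\Gamma$ starts at $\gamma_0$ and jumps
from $\gamma$ to $\theta$ at rate $\lambda(\gamma)Q(\gamma,\theta)$. It is
stopped after a fixed number $M\geq1$ of jumps. We write $(\mathcal F_t)$ for
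its natural filtration and $n_t$ for the number of jumps in $(0,t]$. The measure
$q$ counting the jump times and the post-jump modes has compensator
\[
\widehat q(ds,d\theta)=1_{\{n_{s-}<M\}}\lambda(\Gamma_{s-})
Q(\Gamma_{s-},d\theta)\,ds ,
\]
and $\widetilde q=q-\widehat q$. Given matrices
$A(\gamma),C(\gamma,\theta)\in\R^{N\times N}$ and $B\in\R^{N\times d}$, the
state $X=X^{x,u}$ solves
\begin{equation}\label{SDE}
dX_s=\left[A(\Gamma_s)X_s+Bu_s\right]ds
+\int_E C(\Gamma_{s-},\theta)X_{s-}\,\widetilde q(ds,d\theta),\qquad X_0=x.
\end{equation}
As in \cite{GGR}, $A$ is replaced by $0$ after the $M$-th jump. The set
$\mathcal U_{ad}$ of admissible controls consists of the progressively
measurable $\R^d$-valued processes with $\EE\int_0^t|u_s|^2ds<\infty$ for all
$t$.

\begin{definition}
A state $x\in\R^N$ is approximately null-controllable in time $T>0$ if
$\inf_{u\in\mathcal U_{ad}}\EE|X_T^{x,u}|^2=0$. The system is approximately
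null-controllable in time $T$ if every state is.
\end{definition}

\subsection{Main Result: The Iterative Invariance Criterion}

Put
\[
\mathcal A^*(\gamma)=A^*(\gamma)-\sum_{\theta\in E}
\lambda(\gamma)Q(\gamma,\theta)\left(C^*(\gamma,\theta)+I\right).
\]
The spaces $V_\gamma^n=V_\gamma^{M,n}$ of \cite{GGR} are defined backwards from
$V_\gamma^M=\ker B^*$. For $n<M$, the space $V_\gamma^n$ is the largest subspace
$V\subset\ker B^*$ such that
\begin{equation}\label{DefV}
\mathcal A^*(\gamma)V\subset V+
\sum_{\theta:\ \lambda(\gamma)Q(\gamma,\theta)>0}
\left(C^*(\gamma,\theta)+I\right)V_\theta^{n+1}.
\end{equation}
It exists because (\ref{DefV}) is preserved under sums of subspaces.

\begin{theorem}\label{ThMain}
Let $T>0$ and $\gamma_0\in E$. A state $x$ of (\ref{SDE}) is approximately
null-controllable in time $T$ if and only if $x\perp V_{\gamma_0}^0$. In
particular, the system is approximately null-controllable in time $T$ if and
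only if $V_{\gamma_0}^0=\{0\}$.
\end{theorem}

The second assertion is \cite[Theorem 6]{GGR}.

\begin{remark}\label{RemZero}
In \cite{GGR} the sum in (\ref{DefV}) is taken over $Q(\gamma,\theta)>0$. This
is the same sum unless $\lambda(\gamma)=0$, and in that case the criterion must
be read as above. Indeed, take $E=\{0,1\}$, $M=1$, $\lambda(0)=0$, $N=2$,
$B=e^1$ and $A(0)=I+C(0,1)=e^2(e^1)^*$, where $(e^k)$ is the standard basis.
From mode $0$ the system is the controllable double integrator. Yet keeping the
impossible jump $0\to1$ in (\ref{DefV}) would give $V_0^0=\ker B^*\neq\{0\}$.
\end{remark}

The proof makes little use of the bound $M$, and so it also gives the following.

\begin{corollary}\label{CorInf}
Suppose that the chain is never stopped, so that $A$ is never replaced by $0$.
Then Theorem \ref{ThMain} holds with $V_{\gamma_0}^{pN,0}$ in place of
$V_{\gamma_0}^0$.
\end{corollary}

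\subsection{A Forward Form of the Criterion}\label{SubsForward}

We record the number of jumps together with the mode. A \emph{regime} is a pair
$i=(n,\gamma)\in\{0,\dots,M\}\times E$. The current regime is
$\alpha_t=(n_t,\Gamma_t)$, the initial one is $i_0=(0,\gamma_0)$, and we write
$V_i=V_\gamma^n$. For $i=(n,\gamma)$ with $n<M$ and $j=(n+1,\theta)$, set
\begin{equation}\label{Coeff}
\begin{gathered}
r_{ij}=\lambda(\gamma)Q(\gamma,\theta),\qquad J_{ij}=I+C(\gamma,\theta),\\
A_i=A(\gamma)-\sum_{\theta\in E}\lambda(\gamma)Q(\gamma,\theta)C(\gamma,\theta),
\end{gathered}
\end{equation}
and write $i\to j$ if $r_{ij}>0$. If $n=M$, then $A_i=0$ and no arrow leaves
$i$. Almost surely $\alpha$ jumps only along arrows, and (\ref{SDE}) says that
\begin{equation}\label{Path}
\dot X_t=A_iX_t+Bu_t\ \text{ in regime }i,\qquad
X_t=J_{ij}X_{t-}\ \text{ at a jump }i\to j.
\end{equation}

\begin{definition}
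A family $(S_i)$ of subspaces of $\R^N$ is saturated if, for every regime $i$,
\begin{itemize}
\item[(S1)] $\operatorname{Im}B\subset S_i$;
\item[(S2)] if $x\in S_i$ and $J_{ij}x\in S_j$ for all $j$ with $i\to j$, then
$A_ix\in S_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{LemSat}
The family $(V_i^\perp)$ is saturated, and every saturated family $(S_i)$
satisfies $V_i^\perp\subset S_i$ for all $i$.
\end{lemma}

In a regime that no arrow leaves, the two rules generate Kalman's space
$\sum_{k\geq0}A_i^k\operatorname{Im}B$.

\subsection{Comparison With \cite{GGR}}

The original proof has four stages.
\begin{itemize}
\item[(i)] Controllability is translated into observability of a BSDE, by
\cite[Theorem 1]{GM}. This rests on the solvability of BSDEs driven by a marked
point process.
\item[(ii)] The terminal data, the processes and the compensator are represented
as functions of the jump history. An adaptation of \cite[Lemma 7]{CFJ} turns the
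BSDE into ordinary differential equations indexed by all such histories.
\item[(iii)] For necessity, invariance is converted into feedback invariance,
and an unobserved dual solution is built one jump at a time.
\item[(iv)] For sufficiency, two nested inductions confine every unobserved dual
solution to the spaces $V_\gamma^n$.
\end{itemize}
Stages (i) and (ii) have no counterpart below. Stage (iii) is replaced by the
inequality (\ref{Young}), and stage (iv) by the identity (\ref{Key}) together
with Lemma \ref{LemSat}. Apart from linear algebra, we use only variation of
constants, dominated convergence and the defining property of the compensator.

\section{Towards Applications}\label{SecApp}

The two rules are easy to apply by hand. The operon model of
\cite[Section 3]{GGR} has modes $1,2,3$ and transitions $1\to2$, $2\to1$,
$2\to3$, $3\to1$. Its coefficients are $B=e^1\in\R^3$,
$C(\gamma,\theta)=1_{\{\gamma=3\}}\,e^2(e^1)^*$ and
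\[
A(\gamma)=\begin{pmatrix}-k_8(\gamma)&0&0\\ k_8(\gamma)&-k_9(\gamma)&0\\
0&k_9(\gamma)&-k_{11}(\gamma)\end{pmatrix},
\]
with positive reaction speeds. Let $M\geq2$ and $R_i=V_i^\perp$.

\textbf{Initial mode $1$.} Every $R_i$ contains $e^1$. In modes $1$ and $2$ we
have $J_{ij}=I$, so (S2) gives $e^2\in R_{(n,1)}\cap R_{(n,2)}$ for $n<M$.
Applying (S2) to $e^2$ gives $R_{(0,1)}=\R^3$. The system is therefore
approximately null-controllable, as found in \cite{GGR}.

\textbf{Initial mode $3$.} The only arrow from $i=(0,3)$ leads to $j=(1,1)$, and
$J_{ij}$ maps $e^1$ and $e^2$ into $\operatorname{span}(e^1,e^2)\subset R_j$.
Moreover $A_ie^1=-k_8(3)e^1+(k_8(3)-\lambda(3))e^2$. If
$k_8(3)\neq\lambda(3)$, two applications of (S2) give $R_i=\R^3$. Otherwise the
family equal to $\R e^1$ at $i$ and to $\R^3$ elsewhere is saturated. Hence the
system is approximately null-controllable exactly when $k_8(3)\neq\lambda(3)$.

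\section{Proof of the Results}\label{SecProofs}

\subsection{Technical Preliminaries}

For $0\leq s\leq t\leq T$, let $\Phi(t,s)$ be the random matrix that carries
$X_s$ to $X_t$ in (\ref{Path}) when $u=0$. It is an ordered product of
exponentials of the $A_i$ and of one matrix $J_{ij}$ for each jump in $(s,t]$.
Thus it is bounded by a deterministic constant, it is right-continuous in $s$,
and $\Phi(T,s)=\Phi(T,t)\Phi(t,s)$. Variation of constants gives, path by path,
\begin{equation}\label{VoC}
X_t^{x,u}=\Phi(t,0)x+\int_0^t\Phi(t,s)Bu_s\,ds .
\end{equation}
In particular $\EE\sup_{t\leq T}|X_t^{x,u}|^2<\infty$ for
$u\in\mathcal U_{ad}$.

\medskip
\begin{proof}[Proof of Lemma \ref{LemSat}]
Let $(S_i)$ be a family of subspaces and $W_i=S_i^\perp$. The vectors $x$
satisfying the hypothesis of (S2) form the orthogonal complement of
$W_i+\sum_{j:\,i\to j}J_{ij}^*W_j$. Hence $(S_i)$ is saturated if and only if,
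for all $i$,
\begin{equation}\label{Perp}
W_i\subset\ker B^*,\qquad
A_i^*W_i\subset W_i+\sum_{j:\,i\to j}J_{ij}^*W_j .
\end{equation}
Let $i=(n,\gamma)$. For $n=M$ the second inclusion is automatic. For $n<M$ we
have $A_i^*=\mathcal A^*(\gamma)+\lambda(\gamma)I$, so $A_i^*$ may be replaced
by $\mathcal A^*(\gamma)$ in it. Thus $(V_i)$ satisfies (\ref{Perp}).

Now let $(W_i)$ satisfy (\ref{Perp}). Then $W_i\subset V_i$ at level $M$. If
this holds at level $n+1$, then $W_{(n,\gamma)}$ satisfies (\ref{DefV}), and so
it lies in $V_\gamma^n$.
\end{proof}

\subsection{The Invariance Criterion (Proof of Theorem \ref{ThMain})}

The theorem is the conjunction of the next two propositions. We denote by $P_i$
the orthogonal projection onto $V_i$.

\begin{proposition}\label{PropNec}
There is a constant $c$ such that, for all $x\in\R^N$ and
$u\in\mathcal U_{ad}$,
\[
\EE|X_T^{x,u}|^2\geq e^{-cT}|P_{i_0}x|^2 .
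\]
Hence every approximately null-controllable state is orthogonal to
$V_{\gamma_0}^0$.
\end{proposition}

\begin{proof}
By Lemma \ref{LemSat}, the family $(\ker P_i)$ is saturated. Rule (S1) says that
$P_iB=0$. Rule (S2) says that $P_iA_i$ vanishes on the null space of the
nonnegative quadratic form
\[
g_i(y)=|P_iy|^2+\sum_{j:\,i\to j}r_{ij}|P_jJ_{ij}y|^2 .
\]
The dimension and the number of regimes are finite, so there is $\kappa>0$ with
$|P_iA_iy|^2\leq\kappa g_i(y)$ for all $i$ and $y$. Young's inequality gives
\begin{equation}\label{Young}
2\langle P_iy,P_iA_iy\rangle\geq-\kappa|P_iy|^2-g_i(y).
\end{equation}

Let $m(t)=\EE|P_{\alpha_t}X_t|^2$. Use (\ref{Path}) to write the increment of
$|P_{\alpha_t}X_t|^2$ as the integral of its derivative plus the sum of its
jumps. The control drops out because $P_iB=0$. The sum of the jumps is the
integral against $q$ of a predictable function bounded by a multiple of
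$\sup_{s\leq T}|X_s|^2$, so $q$ may be replaced by $\widehat q$ under the
expectation. We obtain $m(t)=m(0)+\int_0^t\EE[L_{\alpha_s}(X_s)]\,ds$, where
\[
L_i(y)=2\langle P_iy,P_iA_iy\rangle
+\sum_{j:\,i\to j}r_{ij}\left(|P_jJ_{ij}y|^2-|P_iy|^2\right).
\]
By (\ref{Young}), $L_i(y)\geq-c|P_iy|^2$ with $c=\kappa+1+\max\lambda$.
Therefore $m'\geq-cm$ almost everywhere, and
$\EE|X_T|^2\geq m(T)\geq e^{-cT}m(0)$.
\end{proof}

\begin{proposition}\label{PropSuff}
Every state orthogonal to $V_{\gamma_0}^0$ is approximately null-controllable in
time $T$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the closure in $\mathbb L^2(\Omega;\R^N)$ of the linear
space $\{X_T^{0,u}:u\in\mathcal U_{ad}\}$. By (\ref{VoC}), a state $x$ is
approximately null-controllable exactly when $\Phi(T,0)x\in\mathcal R$.

Call $(\tau,G)$ an \emph{$i$-pair} if $\tau$ is a finite stopping time,
$G\in\mathcal F_\tau$, and on $G$ we have $\tau<T$ and $\alpha_\tau=i$. Define
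the subspaces
\[
S_i=\left\{x\in\R^N:\ 1_G\,\Phi(T,\tau)x\in\mathcal R
\text{ for every $i$-pair }(\tau,G)\right\}.
\]
It suffices to show that $(S_i)$ is saturated. Indeed, Lemma \ref{LemSat} then
gives $V_{i_0}^\perp\subset S_{i_0}$, and $(0,\Omega)$ is an $i_0$-pair.

Fix an $i$-pair $(\tau,G)$. For $0<h\leq1$ put
$G_h=G\cap\{\tau+h<T\}\in\mathcal F_\tau$. These events increase to $G$ as
$h\downarrow0$.

\emph{Rule (S1).} For $v\in\R^d$, the control
$u=h^{-1}1_{G_h}1_{(\tau,\tau+h]}\,v$ is admissible, and
\[
X_T^{0,u}=1_{G_h}\,\frac1h\int_\tau^{\tau+h}\Phi(T,s)Bv\,ds
\ \longrightarrow\ 1_G\,\Phi(T,\tau)Bv\qquad(h\downarrow0).
\]
The convergence is almost sure and bounded, so the limit lies in $\mathcal R$.
Thus $Bv\in S_i$.

\emph{Rule (S2).} Set $J_{ii}=I$, and suppose that $J_{ij}x\in S_j$ whenever
$j=i$ or $i\to j$. Let $\tau^+\leq\infty$ be the first jump time strictly after
$\tau$, and consider the stopping time $\sigma=(\tau+h)\wedge\tau^+$. On $G_h$
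we have $\sigma<T$ and
$\Phi(T,\tau)=\Phi(T,\sigma)J_{i\alpha_\sigma}e^{(\sigma-\tau)A_i}$. Hence
\begin{equation}\label{Key}
1_{G_h}\Phi(T,\tau)\,e^{-(\sigma-\tau)A_i}x
=\sum_{j:\ j=i\text{ or }i\to j}
1_{G_h\cap\{\alpha_\sigma=j\}}\,\Phi(T,\sigma)J_{ij}x .
\end{equation}
Each term on the right lies in $\mathcal R$, because
$(\sigma,G_h\cap\{\alpha_\sigma=j\})$ is a $j$-pair. So does
$1_{G_h}\Phi(T,\tau)x$, because $(\tau,G_h)$ is an $i$-pair. Subtracting and
dividing by $h$, we get
\[
1_{G_h}\Phi(T,\tau)\,\frac{x-e^{-(\sigma-\tau)A_i}x}{h}\in\mathcal R .
\]
These random vectors are bounded uniformly in $h$, since $0\leq\sigma-\tau\leq h$.
On each path $\sigma-\tau=h$ for all small $h$, so they converge to
$1_G\Phi(T,\tau)A_ix$. By dominated convergence this limit lies in $\mathcal R$.
Thus $A_ix\in S_i$.
\end{proof}

\subsection{Proof of Corollary \ref{CorInf} for the Unstopped Chain}

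\begin{proof}
Take the modes themselves as regimes, with $\alpha=\Gamma$, $i_0=\gamma_0$ and
the coefficients (\ref{Coeff}). The number $M$ entered the proof only through
Lemma \ref{LemSat} and through the bound on $\Phi$.

For the lemma, let $\Psi$ be the map
$(V_\theta^{n+1})_{\theta\in E}\mapsto(V_\gamma^n)_{\gamma\in E}$ defined by
(\ref{DefV}), and let $U$ be the constant family $\ker B^*$. The map $\Psi$
preserves inclusions and $\Psi(U)\subset U$. So the families
$\Psi^M(U)=(V_\gamma^{M,0})_{\gamma\in E}$ decrease with $M$. Their total
dimension is at most $pN$, hence $V=\Psi^{pN}(U)$ is a fixed point of $\Psi$ and
satisfies (\ref{Perp}). Any family $W$ satisfying (\ref{Perp}) has $W\subset U$
and $W\subset\Psi(W)$, hence $W\subset V$. This proves Lemma \ref{LemSat} for
$V$.

For the bound, there is $K\geq1$ such that
$\|\Phi(t,s)\|\leq K^{1+n_T-n_s}$ for $s\leq t\leq T$. Given $\mathcal F_s$, the
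number $n_T-n_s$ is stochastically dominated by a Poisson variable of mean
$T\max\lambda$. So $\EE[K^{2(1+n_T-n_s)}\mid\mathcal F_s]$ is at most a constant
$K'$. By (\ref{VoC}) and the Cauchy--Schwarz inequality,
\[
\EE\sup_{t\leq T}|X_t|^2\leq
2K'\Big(|x|^2+T\,\EE\int_0^T|Bu_s|^2ds\Big)<\infty ,
\]
which is what Proposition \ref{PropNec} requires. In Proposition
\ref{PropSuff}, both convergences are dominated by a multiple of
$K^{1+n_T}\in\mathbb L^2$. The two proofs are otherwise unchanged.
\end{proof}

\end{document}
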